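# Limits of Cluster-Aided Mobility Prediction: A Nearly Quadratic Cold Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cluster-aided predictors use the trajectories of a whole population to make up for the short history of one user. Jeong, Leconte and Proutiere bounded the large-population error of their predictor CAMP by an identification term, whose size they left open. We determine, up to logarithmic factors, how long trajectories must be for the Bayes predictor to be approachable. Users follow order-1 Markov chains on $L$ locations, all recorded trajectories have length at most $n$, and location $n+1$ is to be predicted. Regret is the accuracy lost relative to the Bayes predictor, in the worst case over the prior and the starting location. If $5\le n=o(L^2/\log^5L)$, the regret of every predictor tends to $1$, even with infinitely many users. A predictor that ignores the other users has regret at most $10L/\sqrt n$. A population therefore shortens the worst-case cold start by at most a polylogarithmic factor. When users move on a large square grid, the optimal regret with infinitely many users is at least $1/4-o(1)$ for $L\le n=o(L^2/\log^8L)$, and at most $L^{-20L}$ for $n\ge40L^2\log L$.

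## I. Introduction

A mobility predictor has little to work with when a user has been observed only briefly. Jeong, Leconte and Proutiere [1] proposed to address this *cold start* by pooling users. In their model each user has a transition kernel drawn from an unknown prior. Their algorithm, CAMP, estimates this prior from all trajectories and then imitates the Bayes predictor.

The guarantee in [1] concerns a growing population with trajectories of bounded length $n$. It bounds the limiting error by the disagreement between priors that give the same probability to all such trajectories. This leaves a basic question. With as many users as we like, how large must $n$ be before we can predict almost as well as someone who knows the prior?

One might expect a small answer. The population reveals the probability of every trajectory of length $n$, and the Bayes predictor needs only one more step. We show that, in the worst case, this one step is nearly as hard as learning without any population. Our contributions are as follows.

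- **A nearly quadratic lower bound.** For $5\le n=o(L^2/\log^5L)$, we construct priors that agree exactly on all trajectories of length at most $n$, from every starting location. For a user with a designated start, they make different and certain predictions of the next location, with probability tending to one. The bound of [1] then takes the trivial value $1$, and no other algorithm can do better.
- **The same obstruction on a street grid.** For $L\le n=o(L^2/\log^8L)$, the regret is at least $1/4-o(1)$ even if users can only move to adjacent points of a square grid. Both lower bounds also hold for priors with strictly positive densities.
- **Upper bounds that match up to logarithms.** The individual Markov predictor has regret at most $10L/\sqrt n$, with no mixing or stationarity assumption. On the grid, an unlimited population makes the regret exponentially small once $n\ge40L^2\log L$.

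The lower bounds concern one prescribed prediction time, as does the objective of [1], and the hard priors depend on $n$. Logarithms are in base 2.

## II. Related Work

The identification problem goes back to Robbins [2]: a fixed number of binomial trials per individual determines only finitely many moments of the prior. Vinayak et al. [3] quantify how well the prior can still be estimated. For finite mixtures of Markov chains, short trajectories suffice under structural assumptions. Gupta et al. [4] use trajectories of length three under non-degeneracy conditions. Kausik et al. [5] use a length governed by the mixing time, the separation and the number of components. Like [1], we make none of these assumptions. We know of no earlier lower bound superlinear in $L$ for prediction with an unlimited population.

Prediction from a single Markov trajectory is studied in [6], [7], mainly under logarithmic loss. The work closest to ours is that of Norris, Peres and Zhai [8]. They prove that an $L$-state chain enters a new state at time $n$ with probability at most $L^2/n$. They show that this is tight using a long cycle with many alternative branches, built on an example they credit to Kozma and Zeitouni. We borrow that architecture, and our individual upper bound applies their argument to a tilted kernel. Their example alone gives no lower bound here, since the behaviour at a new location might be learned from other users.

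We prevent this with Shamir's secret sharing [9]. Parities and codes have been embedded in hidden Markov models to prove other prediction lower bounds [10]. The additional ingredient here is a fully observed Markov network that releases one share per visit, including repeated visits to the same district. Our exponential upper bound combines the excursion decomposition of [11] with Chebyshev's idea of a small monic polynomial.

## III. Models and Objectives

### A. Maps and Trajectories

A *map* $G$ is a directed graph on $L$ locations, with no loops, at least one edge leaving each location, and $e(G)$ edges in total. Let $\Theta_G$ be the set of transition kernels supported on its edges. The *complete map*, which allows all moves between distinct locations, is the setting of [1]. The *grid* has $L=N^2$ locations $\{0,\dots,N-1\}^2$ and allows moves between horizontal or vertical neighbours.

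Users draw their kernels independently from a prior $\mu$ on $\Theta_G$. Starting locations and trajectory lengths do not depend on the kernels. For a trajectory $x=(x_1,\dots,x_t)$, of length $t$, write
$$P_\theta(x)=\prod_{r<t}\theta_{x_r,x_{r+1}},\qquad P_\mu(x)=\int P_\theta(x)\,\mu(d\theta).$$

### B. Regret with an Unlimited Population

The *$n$-table* of $\mu$ lists $P_\mu(x)$ for all trajectories $x$ of length at most $n$, from all starting locations. A predictor receives this table and one user's trajectory $X=(X_1,\dots,X_n)$. It outputs a possibly randomized guess $\hat x$ of $X_{n+1}$. Its regret is
$$\mathbb E\Big[\max_jP_\mu(j\mid X)-P_\mu(\hat x\mid X)\Big].$$
Let $R_G(n)$ be the infimum over predictors of the worst regret over $\mu$ and $X_1$.

The table allows one to simulate any number of other users with trajectories of length at most $n$. Lower bounds on $R_G(n)$ therefore apply to every population size and every algorithm, including CAMP.

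### C. The Identification Term

Theorem 2 of [1] bounds the limiting error in estimating $E_\mu[\theta_{i,j}\mid X]$ by
$$\sup_\nu\big|E_\nu[\theta_{i,j}\mid X]-E_\mu[\theta_{i,j}\mid X]\big|, \tag{1}$$
where $\nu$ ranges over the priors that agree with $\mu$ on the observable trajectories. The row that matters for prediction is $i=X_n$.

## IV. Indistinguishable Populations

We first describe the idea. Give the population a secret, and give each user random shares of it, such that any $m$ shares reveal nothing. Someone who knows the secret and $m$ shares can compute all the other shares. Place one share in each of $w$ districts, with $w$ nearly linear in $L$. Let the user make tours of duration about $L$, visiting one random district per tour. After $m$ tours no trajectory contains more than $m$ shares, so the population data hide the secret.

This plan fails when $m$ exceeds $\sqrt w$, that is, around $n=L^{3/2}$. The user then typically revisits a district and holds fewer than $m$ shares, so the secret no longer helps to predict her. We repair this by making each district count its visits. A district visited $k$ times *never* reveals more than $k$ shares, and with high probability it reveals exactly $k$. This allows $m$ to be proportional to $w$.

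### A. The Network

Fix a prime $p$, and let $K$ be the power of two with $2\log L\le K<4\log L$. Let $\mathbb F$ be the field with $p^K\ge L^2$ elements. Identify it with $\mathbb F_p^K$ through a basis, and let $\phi:\mathbb F\to\mathbb F_p$ be the first coordinate.

A *block* is an acyclic network with an entry and an exit, in which all routes from entry to exit have the same duration. We use three constructions.

- A *symbol block* has an entry, an exit, and $p$ middle locations indexed by $\mathbb F_p$, all leading to the exit. It *displays* $v$ if the kernel sends the entry to middle location $v$ with probability one.
- Blocks are put in *series* by identifying each exit with the next entry. A series of $K$ symbol blocks displays an element of $\mathbb F$.
- Blocks of the same shape are put in *parallel* by adding a new entry, from which the user is led to one of them uniformly at random, and a common exit. The approach roads have equal durations, as do the departure roads.

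A *cell* is a series of $K^2$ symbol blocks, and so displays $K$ field elements. A *layer* consists of $K^2$ cells in parallel. A *district* is one symbol block, called its *gate*, followed by $K$ layers in series. The *city* consists of $w$ districts in parallel.

Call the entry of the city the *hub*, and let $d$ be the number of steps from the hub to the entry of any gate. A deterministic return road leads from the exit of the city to the hub. A full *tour* from hub to hub takes $T$ steps.

The designated start, *home*, is the entry of one more symbol block, the *key block*. Its exit is joined to the hub by an access road of $a$ steps. For $n\ge d+4$, choose $a$ and $m$ so that
$$n-1=2+a+mT+d,\qquad 1\le a\le T,\quad m\ge0. \tag{2}$$
A trajectory of length $n$ from home thus makes exactly $m$ tours and stops at the entry of a gate.

Every unused location leads to a fixed neighbour other than home. No transition enters home, and kernels differ only in the symbols they display.

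**Lemma 1.** For all $L$ large enough in terms of $p$, the network can be placed, with $wK\le L$,

(a) on the complete map, for every $n\ge5$, with $T\ge L/4$ and $w\ge L/(24pK^5)$;

(b) on the grid, for $p=2$ and every $n\ge L$, with $T\ge L/10$ and $w\ge L/(1024K^8)$.

*Proof.* See Appendix A.

### B. The Priors

Fix distinct points $\alpha_{j,k}\in\mathbb F$ for $j\le w$ and $k\le K$, and distinct nonzero points $\beta_c\in\mathbb F$ for $c\le K^2$. Let $\zeta\in\mathbb F$ be a constant to be chosen. For each secret $\sigma\in\mathbb F_p$, the prior $\mu_\sigma$ generates a kernel as follows, with all draws independent.

1. Draw a uniform key $\kappa\in\mathbb F_p$. The key block displays $\kappa$.
2. Draw a polynomial $f$ over $\mathbb F$ of degree at most $m$. Its coefficient of degree $m$ is $\zeta(\sigma-\kappa)$, and its other coefficients are uniform. The *shares* are $s_{j,k}=f(\alpha_{j,k})$.
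3. For each district $j$, layer $t$ and $k\le K$, draw a polynomial $g_{j,t,k}$ of degree at most $k-1$. Its constant term is $s_{j,k}$, and its other coefficients are uniform.
4. The gate of district $j$ displays $\phi(s_{j,1})$. Cell $c$ in layer $t$ of that district displays
$$g_{j,t,1}(\beta_c),\ \dots,\ g_{j,t,K}(\beta_c).$$

Reading $s_{j,k}$ requires $k$ distinct cells of a single layer, and hence at least $k$ visits to district $j$. The $K$ layers give $K$ independent chances for the visits to use distinct cells. The key is a one-time pad that hides $\sigma$ from users who start anywhere but home.

**Lemma 2.** For every $\zeta$, the priors $\mu_\sigma$, $\sigma\in\mathbb F_p$, have the same $n$-table.

**Lemma 3.** Suppose $m\le w$. For some $\zeta$ there is a set $\mathcal B$ of length-$n$ trajectories from home, of probability at least
$$(1-1/p)(1-m/w-2/L),$$
with the following property. Given any $x\in\mathcal B$, the next location is deterministic under each $\mu_\sigma$, and the $p$ values of $\sigma$ give $p$ different locations.

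*Proofs.* See Appendix B.

## V. Length of the Cold Start

### A. Lower Bounds

**Theorem 4.** There is an absolute constant $C$ with the following property. Fix a prime $p$, let $L$ be large enough in terms of $p$, and consider either

(a) the complete map, with $n\ge5$ and $\delta=Cp\,n\log^5L/L^2+2/L$; or

(b) the grid, with $p=2$, $n\ge L$ and $\delta=Cn\log^8L/L^2+2/L$.

If $\delta<1$, there are $p$ priors with the same $n$-table, and a starting location, such that every predictor has regret at least $(1-1/p)^2(1-\delta)$ under one of these priors. Under each of them, with probability at least $(1-1/p)(1-\delta)$, the term (1) equals $1$ for $i=X_n$ and $j=X_{n+1}$.

*Proof.* See Appendix C.

Since $p$ is arbitrary, $R_G(n)\to1$ on the complete map whenever $5\le n=o(L^2/\log^5L)$. In the worst case, the Bayes predictor is then almost always right and any learned predictor is almost always wrong. By contrast, the $(n+1)$-table would give zero regret. This is a sharp difference between the two settings evaluated in [1]: CAMP, where users are observed concurrently, and CAMP$^C$, where the other users have longer histories.

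The priors above are finitely supported and use many deterministic transitions. Neither feature is essential.

**Proposition 5.** Under the assumptions of Theorem 4, for every $\eta>0$, the regret bound $(1-1/p)^2(1-\delta)-\eta$ holds for $p$ priors that have the same $n$-table and whose densities on $\Theta_G$ are bounded away from zero.

*Proof.* See Appendix C.

### B. Upper Bounds

The *individual Markov predictor* outputs a most frequent successor of $X_n$ in the user's own trajectory. It guesses arbitrarily if there is none.

**Theorem 6.** On every map:

(a) For every prior, start and $n$, the individual Markov predictor has regret at most $10L/\sqrt n$.

(b) For $n\ge L$,
$$R_G(n)\le2\,(2n+1)^{2e(G)+1}\,2^{-n/L}.$$

*Proof.* See Appendices D and E.

The predictor in (b) maximizes scores that are linear in the table. For fixed $n$ and $G$, its bound is therefore also attained in the limit by using the empirical frequencies of a growing population with the same start and length $n$.

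Define the *cold-start length* $n^*(G)$ as the least $n_0$ such that $R_G(n)\le1/10$ for all $n\ge n_0$.

**Corollary 7.** There is an absolute constant $c>0$ such that, for all large $L$,
$$\frac{cL^2}{\log^5L}\le n^*(\text{complete})\le10^4L^2,\qquad \frac{cL^2}{\log^8L}\le n^*(\text{grid})\le10^4L^2 .$$
The upper bounds use no other users. Moreover, on the grid, $R_G(n)\le2^{-n/(2L)}\le L^{-20L}$ for $n\ge40L^2\log L$.

*Proof.* The bounds on $n^*$ follow from Theorem 4 with $p=2$ and from Theorem 6(a). On the grid $e(G)\le4L$. For large $L$ and $n\ge40L^2\log L$, we have $1+(8L+1)\log(2n+1)\le n/(2L)$, and Theorem 6(b) gives the last claim. ∎

On the grid, the regret with an unlimited population thus falls from a constant to an exponentially small value while $n$ changes by only a polylogarithmic factor.

## VI. Concluding Remarks

The guarantee of [1] cannot be turned into a distribution-free guarantee of near-optimal prediction for trajectories much shorter than $L^2$. At length of order $L^2$, the individual predictor already has small regret. This does not conflict with the gains that [1] measures on real traces. Our priors have a very large number of clusters, their tours are slow, and they target one prediction time. A guarantee for shorter trajectories must restrict the priors or the starting distribution, or use a weaker criterion such as accuracy averaged over time.

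Two questions remain open. We do not know whether the logarithmic factors in Theorem 4 are necessary. Also, on the complete map, Theorem 6(b) becomes effective only at $n$ of order $L^3\log L$. We do not know whether the abrupt transition seen on the grid occurs there too.

## Appendix

### A. Proof of Lemma 1

*Complete map.* Put blocks in parallel by joining the new entry and exit directly to each of them. Then $d=1$, and a district has at most
$$(p+2)(K^5+1)+2K\le3pK^5$$
locations. Take $w=\lfloor L/(12pK^5)\rfloor$, so that the city has at most $L/4+2$ locations. Choose the return road so that $T=\lfloor L/3\rfloor$. Including the access road and the key block, we use at most $L/4+2L/3+p+4\le L$ locations.

*Grid.* Let the second coordinate increase southwards. We draw each block in a rectangle, with its entry at the north-west corner and its exit at the south-east corner. Its *side* is the larger dimension of the rectangle. A symbol block is a unit square. A series is drawn corner to corner, and its side is at most the sum of the sides.

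To put two copies of a block drawn in $[0,A]\times[0,B]$ in parallel, shift the second copy east by the even number $A'\in\{A+1,A+2\}$.

- From the new entry $(0,-2)$, go east to $(A'/2,-2)$ and step south. A fair coin sends the user west or east along row $-1$, to column $0$ or $A'$. She then steps south into a copy.
- From either exit, step south and follow row $B+1$ to column $A+A'/2$. Step south again and go east to the new exit $(A+A',B+2)$.

The two alternatives have equal approach durations and equal departure durations. The new rectangle has dimensions at most $(2A+2)\times(B+4)$. Repeating the construction with the axes exchanged puts four blocks of side $s$ in parallel within side $2s+10$. By induction, $4^h$ such blocks fit within side $2^h(s+10)$.

A cell therefore has side $K^2$, and a layer has side at most $K(K^2+10)$. A district has side at most $1+K^2(K^2+10)\le2K^4-10$. Let $w$ be the largest power of four not exceeding $L/(256K^8)$. The city has side at most $2K^4\sqrt w\le N/8$.

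Place the hub at $(1,r)$, where $r=\lfloor N/2\rfloor$. The return road steps south from the exit of the city and goes west to column $1$. It sweeps back and forth over columns $1,\dots,N-2$ in the next $2\lfloor N/16\rfloor$ rows. It then follows column $0$ north to row $r$ and enters the hub. This road has length $(1/8+o(1))L$, and crossing the city takes at most $(1/64+o(1))L$ steps. Hence $L/10\le T\le L/4$, and $n\ge L$ implies $n\ge d+4$.

For the access road, sweep over columns $1,\dots,N-2$ in rows $r-1,r-2,\dots,1$, starting at $(1,r-1)$. This path has more than $T$ locations. Traverse its first $a$ locations in reverse, and then step into the hub. The key block is the unit square formed by the $a$-th location, its horizontal neighbour in the direction of the sweep of that row, and the two locations north of these. The last three are otherwise unused. Home is the corner opposite the $a$-th location. ∎

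### B. Proofs of Lemmas 2 and 3

We use two interpolation facts.

- **(F1)** The values of $f$ at any $m$ or fewer distinct points are independent and uniform, whatever its coefficient of degree $m$.
- **(F2)** The values of $g_{j,t,k}$ at any $k-1$ or fewer distinct nonzero points are independent and uniform, whatever its constant term.

Both hold because the corresponding Vandermonde matrices have full row rank.

For a trajectory of length $n$ from home, define its *route* as the list of districts and cells chosen in the $m$ tours, together with the district $j^*$ at whose gate it stops. These choices are independent and uniform, and are independent of the kernel. The route can be read from the trajectory. Let $k_j$ be the number of completed visits to district $j$, so that $\sum_jk_j=m$.

*Proof of Lemma 2.* A user who does not start at home never sees the key block's symbol. All other symbols depend on $(\sigma,\kappa)$ only through $\sigma-\kappa$, which is uniform. The law of her trajectory therefore does not depend on $\sigma$.

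Now start at home, and condition on any route. The trajectory is determined by $\kappa$, the gates crossed, and the cells visited. A crossed gate has $k_j\ge1$ and shows a function of $s_{j,1}$. If $k>k_j$, at most $k-1$ values of $g_{j,t,k}$ are seen, and by (F2) these are uniform and independent of all the shares and of $\kappa$. If $k\le k_j$, the polynomial $g_{j,t,k}$ is generated from $s_{j,k}$ and fresh randomness.

The conditional law of the trajectory is thus determined by the joint law of $\kappa$ and the shares $s_{j,k}$ with $k\le\min(k_j,K)$. There are at most $m$ such shares. By (F1) they are uniform and independent of $\kappa$, for every $\sigma$. This proves agreement at length $n$, and shorter lengths follow by marginalization. ∎

*Proof of Lemma 3.* Call a route *good* if

1. $k_{j^*}=0$;
2. $k_j\le K$ for all $j$;
3. every district $j$ has a layer in which its $k_j$ visits use distinct cells.

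Condition 1 fails with probability at most $m/w$. Since $m\le w$, condition 2 fails with probability at most
$$w\binom m{K+1}w^{-(K+1)}\le\frac w{(K+1)!}\le w2^{-K}\le\frac1L .$$
Given visit counts satisfying condition 2, a given layer has a repeated cell with probability at most $\binom K2/K^2<1/2$, independently across layers. So condition 3 fails with conditional probability at most $w2^{-K}\le1/L$. The route is therefore good with probability at least $1-m/w-2/L$.

On a good route, take the layer $t$ of district $j$ given by condition 3. For each $k\le k_j$, the trajectory shows at least $k$ values of $g_{j,t,k}$, and so determines $s_{j,k}$. Hence it determines $f$ on the set
$$S=\{\alpha_{j,k}:k\le k_j\},\qquad |S|=m .$$
Let $I$ be the polynomial of degree less than $m$ that interpolates these values, with $I=0$ if $m=0$. Then
$$f(z)=I(z)+\zeta(\sigma-\kappa)\prod_{\alpha\in S}(z-\alpha).$$

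Put $\alpha^*=\alpha_{j^*,1}$ and $\Pi=\prod_{\alpha\in S}(\alpha^*-\alpha)$. Condition 1 gives $\Pi\ne0$. The next location is the middle location of the gate of $j^*$ with index
$$\phi(f(\alpha^*))=\phi(I(\alpha^*))+(\sigma-\kappa)\,\phi(\zeta\Pi). \tag{3}$$
The quantities $I$, $\kappa$, $\alpha^*$ and $\Pi$ are functions of the trajectory. So (3) is deterministic given the trajectory and $\sigma$. It is a bijective function of $\sigma$ whenever $\phi(\zeta\Pi)\ne0$.

For each good route, $\phi(\zeta\Pi)\neq0$ for a fraction $1-1/p$ of all $\zeta\in\mathbb F$. The law of the route does not depend on $\zeta$. By averaging, some $\zeta$ satisfies this condition on good routes of total probability at least $(1-1/p)(1-m/w-2/L)$. Let $\mathcal B$ consist of the trajectories of positive probability that have these routes. ∎

### C. Proofs of Theorem 4 and Proposition 5

*Proof of Theorem 4.* By (2), $m\le n/T$. Lemma 1 and $K<4\log L$ give $m/w+2/L\le\delta$ for a suitable absolute $C$. In particular $m\le w$, so Lemma 3 applies.

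By Lemma 2, a predictor receives the same table under all the priors $\mu_\sigma$. It therefore applies the same rule to $X$, and $X$ has the same law under all of them. For $X\in\mathcal B$, the Bayes predictor is right with probability one, while any guess is right for at most one value of $\sigma$. For $X\notin\mathcal B$, the conditional regret is nonnegative. The regret averaged over $\sigma$ is thus at least
$$(1-1/p)\,\mathbb P(X\in\mathcal B)\ge(1-1/p)^2(1-\delta).$$

Finally, take $\mu=\mu_\sigma$, $X\in\mathcal B$, $i=X_n$ and $j=X_{n+1}$. Then $E_\mu[\theta_{i,j}\mid X]=1$, whereas $E_\nu[\theta_{i,j}\mid X]=0$ for $\nu=\mu_{\sigma'}$ with $\sigma'\ne\sigma$. So (1) equals $1$. ∎

*Proof of Proposition 5.* Let $\rho$ be the uniform distribution on $\Theta_G$. Let $V$ be the span of the functions $\theta\mapsto P_\theta(x)$, over trajectories $x$ of length at most $n$. This space is finite-dimensional and contains the constants.

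For $0<t<1$, let $\mu_\sigma^t$ be the law of $(1-t)\theta+t\theta'$, where $\theta\sim\mu_\sigma$ and $\theta'\sim\rho$ are independent. It has a density with respect to $\rho$. There is a unique $h_\sigma^t\in V$ such that
$$\int\psi\,h_\sigma^t\,d\rho=\int\psi\,d(\mu_\sigma-\mu_\sigma^t)\qquad\text{for all }\psi\in V .$$
The right side tends to zero as $t\to0$. Since $V$ is finite-dimensional, $h_\sigma^t\to0$ uniformly. Fix $0<\tau<1$, and take $t$ small enough that $|h_\sigma^t|\le\tau/2$ for all $\sigma$. Then
$$\mu'_\sigma=(1-\tau)(\mu_\sigma^t+h_\sigma^t\rho)+\tau\rho$$
is a probability measure with density at least $\tau/2$. Its $n$-table is that of $(1-\tau)\mu_\sigma+\tau\rho$, which does not depend on $\sigma$.

As $\tau,t\to0$, the law of the first $n+1$ locations under $\mu'_\sigma$ converges to that under $\mu_\sigma$. The regret of any fixed rule changes by at most twice the $\ell_1$ distance between these laws. The preceding proof applies to every rule, so the claim follows. ∎

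### D. Proof of Theorem 6(a)

Fix a kernel $\theta$ and a start $s$. Let $n_{y,j}$ count the transitions from $y$ to $j$ in $X$, and let $n_y=\sum_jn_{y,j}$. With $y=X_n$, put
$$Z=\max_j\big|n_{y,j}/n_y-\theta_{y,j}\big|,$$
and put $Z=1$ if $n_y=0$. The predictor's guess satisfies $\max_j\theta_{X_n,j}-\theta_{X_n,\hat x}\le2Z$. It therefore suffices to prove $\mathbb EZ\le5L/\sqrt n$.

Fix a location $y$, a number $0<\lambda\le1$, and signs $\epsilon\in\{-1,1\}^L$. Let $Q$ equal $\theta$ outside row $y$, and set
$$Q_{y,j}=\theta_{y,j}\exp\Big(\lambda\Big(\epsilon_j-\sum_i\epsilon_i\theta_{y,i}\Big)-\lambda^2\Big).$$
By Hoeffding's lemma this row sums to at most $e^{-\lambda^2/2}$. So $Q$ describes a chain that is killed at $y$ with some probability $\gamma\ge\lambda^2/3$.

We now use the argument of [8, Lemma 2.1]. For every $z$, the sum $\sum_{t\ge0}\gamma Q^t(z,y)$ is the probability of ever being killed, so it is at most one. For each $0\le t<n$,
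$$Q^{n-1}(s,y)=\sum_zQ^{n-1-t}(s,z)\,Q^t(z,y)\le\sum_zQ^t(z,y).$$
Summing over $t$ gives $Q^{n-1}(s,y)\le L/(\gamma n)\le3L/(\lambda^2n)$.

Write $D_j=n_{y,j}-n_y\theta_{y,j}$. By the definition of $Q$,
$$Q^{n-1}(s,y)=\mathbb E\Big[e^{\lambda\sum_j\epsilon_jD_j-\lambda^2n_y}\,\mathbf 1\{X_n=y\}\Big].$$
Averaging over uniform signs yields
$$\mathbb E\Big[e^{-\lambda^2n_y}\prod_j\cosh(\lambda D_j)\,\mathbf 1\{X_n=y\}\Big]\le\frac{3L}{\lambda^2n}.$$
If $X_n=y$ and $Z\ge\lambda$, then $\max_j|D_j|\ge\lambda n_y$, and the integrand is at least $1/2$. Summing over $y$ gives $\mathbb P(Z\ge\lambda)\le6L^2/(\lambda^2n)$. Hence
$$\mathbb EZ\le\int_0^1\min\Big(1,\frac{6L^2}{\lambda^2n}\Big)\,d\lambda\le\frac{2\sqrt6\,L}{\sqrt n}\le\frac{5L}{\sqrt n}.\qquad∎$$

### E. Proof of Theorem 6(b)

For a matrix $M$ of transition counts, write $\theta^M=\prod_{i,j}\theta_{i,j}^{M_{i,j}}$. An *excursion* at a location $b$ is a walk from $b$ to $b$ with no intermediate visit to $b$. The proof relies on the following approximation.

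**Lemma 8.** Let $M$ be the count matrix of a closed walk at $b$ that has at most $n$ steps and consists of $\ell\ge1$ excursions. Let $\hat\theta$ be obtained by normalizing the nonzero rows of $M$. There is a linear combination $\Psi(\theta)$ of the probabilities $P_\theta$ of strictly shorter closed walks at $b$, the empty walk included, such that
$$|\theta^M-\Psi(\theta)|\le2^{-\ell}(2n+1)^{e(G)}\,\hat\theta^M\qquad\text{for all }\theta\in\Theta_G .$$

*Proof.* Attach a complex variable $z_e$ to each edge $e$ with $M_e>0$. Let $C$ range over the excursions at $b$ that use only these edges, and let $z^C$ be the product of the variables along $C$. Put $v_C=\sqrt{P_\theta(C)}$ and
$$U(z)=\sum_Cv_Cz^C,\qquad W(z)=\sum_C(z^C)^2,\qquad H=(U^2-W/2)^\ell .$$
On the torus $|z_e|^2=\hat\theta_e$, the vectors $v$ and $(z^C)_C$ both have Euclidean norm at most one. In particular the series converge absolutely there. The real symmetric operator $vv^{\mathsf T}-\frac12\mathrm{Id}$ has norm at most $1/2$, so $|U^2-W/2|\le1/2$. By Cauchy's estimate, the coefficient of $z^{2M}$ in $H$ has modulus at most $2^{-\ell}/\hat\theta^M$.

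Expand $H$ binomially. The term $U^{2\ell}$ contributes $A\theta^M$ to this coefficient, where $A$ is the number of closed walks at $b$ with counts $2M$. Every other term contains a factor $W$. It contributes a combination, with coefficients independent of $\theta$, of monomials $\theta^{M'}$ such that $M'\le M$, $M'\ne M$, and $2M'$ is the count matrix of a closed walk at $b$. Such an $M'$ is either zero, or balanced with connected support containing $b$. By Euler's theorem it is itself the count matrix of a closed walk at $b$. Dividing by $A$, we obtain $\Psi$ with
$$|\theta^M-\Psi(\theta)|\le\frac{2^{-\ell}\,\hat\theta^M}{A\,\hat\theta^{2M}} .$$

It remains to bound the denominator. Let $d_i=2\sum_jM_{i,j}\le2n$, and restrict products to the locations with $d_i>0$. By the BEST theorem [12], a connected balanced directed multigraph with out-degrees $d_i$ has at least $\prod_i(d_i-1)!$ Eulerian circuits. Forgetting the labels of parallel edges gives
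$$A\,\hat\theta^{2M}\ge\prod_i\frac1{d_i}\left[\frac{d_i!}{\prod_j(2M_{i,j})!}\prod_j\hat\theta_{i,j}^{\,2M_{i,j}}\right].$$
Each bracket is a multinomial probability evaluated at its mean, which is a most likely count vector [13, §11.1]. If row $i$ of $M$ has $e_i$ positive entries, there are at most $(d_i+1)^{e_i-1}$ possible count vectors. Therefore
$$A\,\hat\theta^{2M}\ge\prod_i(d_i+1)^{-e_i}\ge(2n+1)^{-e(G)}.\qquad∎$$

*Proof of Theorem 6(b).* Fix the start. Every trajectory $x$ of length $n+1$ visits some location $b$ at least $(n+1)/L>1$ times. Choose such a $b$ by a fixed rule. Cut $x$ at its first and last visits to $b$ into a prefix, a closed walk and a suffix. The closed walk has $\ell\ge n/L-1$ excursions.

In $P_\theta(x)$, replace the factor belonging to the closed walk by the function $\Psi$ of Lemma 8, and call the result $\Phi_x(\theta)$. It is a linear combination of probabilities of trajectories of length at most $n$. So the score $S(x)=\int\Phi_x\,d\mu$ is a linear function of the $n$-table.

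To sum the errors, group the trajectories by the length of the prefix and by the count matrix $M$ of the closed walk. There are at most $(n+1)^{e(G)+1}$ groups. Within a group, the prefix probabilities sum to at most one. For each prefix, so do the suffix probabilities and the weights $\hat\theta^M$ of the closed walks. Lemma 8 gives, for every $\theta$,
$$\sum_x|P_\theta(x)-\Phi_x(\theta)|\le2\,(2n+1)^{2e(G)+1}\,2^{-n/L}.$$
Integrating against $\mu$ gives the same bound on $\sum_x|P_\mu(x)-S(x)|$.

Given a history $y$ of length $n$, predict a location $\hat\jmath$ that maximizes $S(yj)$ over the allowed next locations $j$. If the Bayes choice $j^*$ is different, then
$$P_\mu(yj^*)-P_\mu(y\hat\jmath)\le|P_\mu(yj^*)-S(yj^*)|+|P_\mu(y\hat\jmath)-S(y\hat\jmath)| .$$
Summing over $y$ bounds the regret by $\sum_x|P_\mu(x)-S(x)|$. ∎
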